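# Return and waiting times at all sampling steps: a sharp second-moment threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an ergodic jump process is sampled with a fixed step $\delta$, the return time of its first $n$ symbols grows at the entropy rate $h(\delta)$. We ask whether a typical trajectory has this property for all steps at once. We consider stationary ergodic processes on a finite set whose relative entropy rate with respect to an irreducible Markov chain is finite, and we omit the countably many steps whose time shift is not ergodic. If the number of jumps per unit time has a finite moment of order $q\in[1,2]$, then almost surely, for all steps, the growth rate lies between $qh(\delta)/2$ and $h(\delta)$. For every $q<2$ we construct a mixing process that attains the lower bound on a random residual set of steps larger than one. A second example shows that such exceptional steps also spoil the waiting-time estimator of relative entropy of Chazottes, Giardina and Redig, by an amount that does not vanish as $\delta\to0$.

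## 1. Introduction

The entropy of a discrete-time ergodic source can be read from one trajectory, as the exponential growth rate of the time needed for the first $n$ symbols to reappear. This is the theorem of Ornstein and Weiss [OW]. Waiting times in an independent trajectory measure cross entropy in the same way, under mixing or decoupling assumptions [Sh, K, CDJR1, CDJR2].

Chazottes, Giardina and Redig [CGR] carried these ideas over to continuous-time Markov chains. They sample with a step $\delta$, take the logarithm of a ratio of two waiting times, and obtain the relative entropy rate by letting first $n\to\infty$ and then $\delta\to0$. Their proof discards one null set for each $\delta$. This suffices when the steps are fixed beforehand. However, a continuous-time trajectory can be sampled in uncountably many ways, and the step may be chosen after the trajectory has been recorded. The question is then whether one null set serves for all steps.

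We show that it does for Markov chains. For general ergodic processes the waiting time in an independent copy can fail to give the entropy even in discrete time [Sh], so the return time takes its place. Among finite-state ergodic processes with finite relative entropy rate with respect to a Markov chain, we find the exact moment threshold. If the number of jumps per unit time has finite variance, then the Ornstein–Weiss theorem and the law of large numbers for relative entropy hold simultaneously at all steps whose time shift is ergodic. A moment of order $q\in[1,2)$ guarantees the fraction $q/2$ of the entropy, and in general no more. In our first example every fixed step $\delta\ge1$ produces exactly a sequence of fair coin tosses. Yet almost every trajectory has steps at which the return time is $2^{qn/2+o(n)}$ for infinitely many $n$.

To our knowledge, earlier theorems of Ornstein–Weiss type concern one sampling scheme at a time. This includes the result of Downarowicz and Weiss [DW] on sampling along the visits to a set. The uniformity sought here is analogous to that of the Wiener–Wintner theorem [WW], and its failure is analogous to dynamical sensitivity [BHPS]. Several of our tools are classical. Conditioning on the future follows Kontoyiannis [K], and the comparison of densities follows Barron [B]. Lemma 3 is a simple large sieve inequality [M]. The examples use the pairwise independence behind two-point sampling [CG].

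Section 2 explains why a union bound over the steps fails and where the exponent $q/2$ comes from. Section 3 proves the bounds that hold at all steps. Section 4 constructs the examples.

## 2. A first count

Let $A$ be a finite set. Our paths take values in $A$, are right-continuous, and have finitely many jumps in bounded intervals. For two paths $X,Y$ put
$$
w_n^\delta(t)=(X_t,X_{t+\delta},\dots,X_{t+(n-1)\delta}),
$$
$$
W_n^\delta(X|Y)=\inf\{k\ge1:(Y_{(k+i)\delta})_{0\le i<n}=w_n^\delta(0)\},\qquad R_n^\delta=W_n^\delta(X|X).
$$
In [CGR] the words defining $W_n^\delta$ start one step later, which makes no difference to the arguments below.

The return time depends on the path up to an exponentially large time. At that distance, an exponentially small change of $\delta$ moves the sampling grid by a whole step. An interval of steps therefore contains exponentially many different experiments, and the usual estimates for one step are too weak to be summed over them.

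The words that a path can display are easier to count. Suppose that $X$ has $J$ jumps in $[j,j+2n]$. The lines $t+i\delta=\tau$, with $i<n$ and $\tau$ one of these jump times, cut the $(t,\delta)$-plane into at most $2(nJ)^2+1$ vertices, edges and regions. For $t\in[j,j+1]$ and $\delta\in[\frac12,2]$, the word is constant on each of them. Hence
$$
\#\{w_n^\delta(t):t\in[j,j+1],\ \delta\in[\tfrac12,2]\}\le 2n^2J^2+1. \tag{2.1}
$$

Informally, a moment of order $q$ allows a burst of about $M^{1/q}$ jumps before time $M$. Such a burst may display $M^{2/q}$ words. It could then contain all $e^{hn}$ typical words as soon as $M=e^{qhn/2}$. We will prove that this can happen, and that nothing worse can.

## 3. Main results: return times at all steps

### 3.1 Relative entropy: comparing a process with a Markov chain

Let $X=(X_t)_{t\in\mathbb R}$ be stationary and ergodic, with law $\mathbb P$, and let $X'$ be a copy of $X$. Let $Y$ be a stationary irreducible Markov chain on $A$, with law $\tilde{\mathbb P}$, stationary distribution $\tilde\mu$ and transition probabilities $\tilde p_t$. The three processes are independent.

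We write $\theta_t$ for the shift, $\mathcal F_S$ for the $\sigma$-field of the path on $S$, and $N_1$ for the number of jumps in $(0,1]$. Let $s_t$ be the relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $\mathcal F_{[0,t]}$. The function $s_t-s_0$ is superadditive, and **throughout this section we assume**
$$
s=s(\mathbb P|\tilde{\mathbb P}):=\lim_{t\to\infty}s_t/t<\infty .
$$

Let $\Delta$ be the set of $\delta>0$ for which $\theta_\delta$ is ergodic. A step lies outside $\Delta$ exactly when a nonzero integer multiple of $1/\delta$ belongs to the countable group of eigenfrequencies of the flow. Thus $\Delta$ has countable complement and is closed under multiplication by positive integers. If $X$ is mixing, then $\Delta=(0,\infty)$.

We denote by $h(\delta)$ the entropy rate of $(X_{i\delta})_i$, and by
$$
c(\delta)=-\mathbb E\log\tilde p_\delta(X_0,X_\delta)
$$
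the cross entropy. The function $c$ is continuous.

The notation $a\lesssim b$ means $a\le Cn^Cb$ for all large $n$, with a deterministic constant $C$. The conditions below that quantify over $t$ or $\delta$ are semialgebraic in finitely many jump times, so they define measurable events.

### 3.2 Entropy bounds

**Theorem 1.** *Let $q\in[1,2]$ and suppose that $\mathbb EN_1^q<\infty$, which is automatic for $q=1$. Then almost surely, for all $\delta\in\Delta$,*
$$
\frac q2\,h(\delta)\le\liminf_{n\to\infty}\frac1n\log R_n^\delta\le\limsup_{n\to\infty}\frac1n\log R_n^\delta\le h(\delta).
$$
*The first inequality also holds with $W_n^\delta(X|X')$ in place of $R_n^\delta$.*

The proof needs two preparatory lemmas. The first says that varying the step can bring only one sample very close to a jump.

**Lemma 1.** *We have $\mathbb EN_1<\infty$. Moreover, let $\varepsilon>0$ and $\beta=e^{-\varepsilon n/2}$. Almost surely, the following event $E_n$ occurs for all large $n$:*

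- *there are at most $n^2$ jumps in $[-3,3n]$;*
- *for each $\delta\in[\frac12,2]$, at most one pair $(i,\tau)$, with $0\le i<n$ and $\tau$ a jump time, satisfies $|i\delta-\tau|\le\beta$.*

*Proof.* Let $\sigma$ be the minimum of $1$ and the distances between jumps in $(0,2]$. The jumps of $Y$ are contained in a Poisson process, so $e^{N_1}$ and $\sigma^{-1/2}$ are $\tilde{\mathbb P}$-integrable. For $\mathcal F_{[0,2]}$-measurable $\Phi\ge0$ we have the entropy inequality $\mathbb E\Phi\le s_2+\log\tilde{\mathbb E}e^\Phi$. It gives $\mathbb EN_1<\infty$ and $\mathbb E\log(1/\sigma)<\infty$.

By the ergodic theorem, there are almost surely $O(n)$ jumps in $[-3,3n]$, at mutual distances at least $e^{-o(n)}$. This proves the first assertion in $E_n$ and excludes two pairs with the same $i$.

Two pairs $(i,\tau)$, $(i',\tau')$ with $i\ne i'$ would satisfy
$$
\tau,\tau'\in[-1,2n],\qquad |i'\tau-i\tau'|\le2n\beta .
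$$
Let $C_n$ be the event that such a quadruple exists and that there are at most $n^2$ jumps in $[-3,3n]$. Under a time shift, $i'\tau-i\tau'$ changes at speed $|i-i'|\ge1$. For a given path, at most $n^6$ quadruples are relevant to the shifts $t\in[0,1]$, so $\{t\in[0,1]:\theta_tX\in C_n\}$ has measure at most $4n^7\beta$. Stationarity gives $\mathbb P(C_n)\le4n^7\beta$, and the Borel–Cantelli lemma applies. ∎

The second lemma is a conditional Shannon–McMillan–Breiman theorem that is locally uniform in the step.

**Lemma 2.** *Suppose that $1\in\Delta$, put $h=h(1)$, and let $\varepsilon>0$. There are a compact interval $I\subset[\frac12,2]$ with $1$ in its interior, deterministic sets $\mathcal T_n\subset A^n$, and events $G_n$ occurring eventually almost surely, such that the following holds for large $n$. Write $\mathcal W_n=\{w_n^\delta(0):\delta\in I\}$.*

*(a) We have $|\mathcal T_n|\le e^{(h+\varepsilon)n}$, and $\mathcal W_n\subset\mathcal T_n$ on $G_n$. In every word of $\mathcal T_n$, each pair $xy$ has frequency within $\varepsilon$ of $\mathbb P(X_0=x,X_1=y)$.*

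*(b) For every $w\in A^n$,*
$$
\mathbb P\big(G_n\cap\{w\in\mathcal W_n\}\,\big|\,\mathcal F_{[n,\infty)}\big)\le e^{-(h-\varepsilon)n}.
$$

*Proof.* We choose a small $\gamma>0$, then a large integer $\ell$, and put $L=\ell+3$. Note that $L\in\Delta$.

*Decoupling of blocks.* Let $f$ be the density of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $\mathcal F_{[0,L]}$, so that $\mathbb E\log f=s_L$. Let $\nu_x$ be the law of $Y_{[0,L]}$ given $Y_L=x$.

By the chain rule and the Markov property, $s_{(k+1)L}-s_{kL}$ is the mean relative entropy, with respect to $\nu_{X_L}$, of the law of $X_{[0,L]}$ given $\mathcal F_{[L,(k+1)L]}$. By convexity, martingale convergence and lower semicontinuity, these numbers increase to the corresponding quantity for $\mathcal F_{[L,\infty)}$. Their Cesàro limit is $Ls$. Hence the law of $X_{[0,L]}$ given $\mathcal F_{[L,\infty)}$ has a density $g$ with respect to $\nu_{X_L}$, and $\mathbb E\log g=Ls$.

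By iteration, the law of $X_{[0,rL]}$ given $\mathcal F_{[rL,\infty)}$ has density $\prod_{j<r}g\circ\theta_{jL}$ with respect to the law of $Y_{[0,rL]}$ given the same final state. For large $\ell$ we have $Ls-s_L<\gamma L$. By the ergodic theorem, the event
$$
D_r=\Big\{\prod_{j<r}g\circ\theta_{jL}\le e^{\gamma rL}\prod_{j<r}f\circ\theta_{jL}\Big\}
$$
then occurs eventually almost surely.

For $B\in\mathcal F_{[0,L]}$ we have $\int_Bf\,d\nu_x\le\mathbb P(B)/\min\tilde\mu$. Integrating the blocks from left to right gives, for any $B_j\in\mathcal F_{[0,L]}$,
$$
\mathbb P\Big(D_r\cap\bigcap_{j<r}\theta_{jL}^{-1}B_j\,\Big|\,\mathcal F_{[rL,\infty)}\Big)\le e^{\gamma rL}(\min\tilde\mu)^{-r}\prod_{j<r}\mathbb P(B_j). \tag{3.1}
$$

*One block.* Choose $\eta\in(0,1)$, independently of $\ell$, such that a jump in $[-2\eta,2\eta]$ has probability less than $\gamma$. Put
$$
U=\eta\mathbb Z\cap[0,2],\qquad I=[1-\eta/\ell,\,1+\eta/\ell].
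$$
Call $v\in A^\ell$ typical if $\mathbb P(w_\ell^1(0)=v)$ lies between $e^{-(h+\gamma)\ell}$ and $e^{-(h-\gamma)\ell}$, and its pair frequencies are correct to within $\gamma$. Let $H\in\mathcal F_{[0,L]}$ be the event that, for every $u\in U$:

- the word $w_\ell^1(u)$ is typical;
- at most $\gamma\ell$ of the times $u+i$, $i<\ell$, are within $2\eta$ of a jump in $(0,L]$.

The ergodic and Shannon–McMillan–Breiman theorems give $\mathbb P(H)>1-\gamma$ for large $\ell$.

On $H$, every word $w_\ell^\delta(t)$ with $t\in[0,2]$ and $\delta\in I$ differs from some $w_\ell^1(u)$ in at most $\gamma\ell$ places. Let $V$ be the size of a Hamming ball of radius $\gamma\ell$, and put
$$
B(v)=H\cap\{w_\ell^\delta(t)=v\text{ for some }t\in[0,2],\ \delta\in I\}.
$$
Then
$$
\mathbb P(B(v))\le|U|Ve^{-(h-\gamma)\ell},\qquad\#\{v:B(v)\ne\varnothing\}\le Ve^{(h+\gamma)\ell}. \tag{3.2}
$$

*Many blocks.* Put $r=\lfloor n\min I/L\rfloor$ and $r'=\lceil(1-\gamma)r\rceil$. Let $G_n$ be the intersection of $D_r$ with the event that $\theta_{jL}X\in H$ for at least $r'$ indices $j<r$. It occurs eventually almost surely.

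For $\delta\in I$, the subwords of $w_n^\delta(0)$ of length $\ell$ starting at $k_j=\lceil jL/\delta\rceil$, $j<r$, are disjoint, and $k_j\delta-jL\in[0,2]$. Each $k_j$ is monotone in $\delta$, so the vector $(k_j)$ takes at most $n^2$ values. Call such a vector, together with a choice of $r'$ indices, a layout. There are at most $n^22^r$ layouts. For large $\ell$ and $n$, the chosen subwords cover at least $(1-2\gamma)n$ letters.

Let $\mathcal T_n$ consist of the words for which, in some layout, all chosen subwords $v$ have $B(v)\ne\varnothing$. It contains $\mathcal W_n$ on $G_n$, and its pair frequencies are correct to within $O(\gamma+1/\ell)$. By (3.2),
$$
|\mathcal T_n|\le n^22^r|A|^{2\gamma n}\big(Ve^{(h+\gamma)\ell}\big)^{r'}.
$$
Since $rL\le n$, (3.1) and (3.2) bound the probability in (b) by
$$
n^22^re^{\gamma n}(\min\tilde\mu)^{-r}\big(|U|Ve^{-(h-\gamma)\ell}\big)^{r'} .
$$
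Finally, $r\le n/\ell$, and $\ell^{-1}\log V\to0$ uniformly in $\ell$ as $\gamma\to0$. Taking $\gamma$ small and then $\ell$ large proves the lemma. ∎

Combining Lemma 2 with the Shannon–McMillan–Breiman theorem at a fixed step gives $|h(\delta)-h|\le\varepsilon$ for $\delta\in I\cap\Delta$.

This reduces Theorem 1 to a local statement. A change of the time unit moves any point of $\Delta$ to $1$. For each rational $\varepsilon$, countably many of the resulting intervals cover $\Delta$. It is therefore enough to prove that, in the setting of Lemma 2, almost surely for all $\delta\in I$,
$$
\liminf_n\tfrac1n\log R_n^\delta\ge\tfrac q2(h-3\varepsilon),\qquad\limsup_n\tfrac1n\log R_n^\delta\le h+37\varepsilon, \tag{3.3}
$$
and that the first bound also holds for $W_n^\delta(X|X')$.

### 3.3 Early returns

*Proof of the lower bound in (3.3).* We may assume $h>3\varepsilon$. Put
$$
M_n=e^{q(h-3\varepsilon)n/2},\qquad\mathcal D_n=\{w_n^\delta(t):t\in[n,M_n],\ \delta\in I\}.
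$$
The set $\mathcal D_n$ is $\mathcal F_{[n,\infty)}$-measurable. By (2.1), the moment assumption and the subadditivity of $x\mapsto x^{q/2}$, we have $\mathbb E|\mathcal D_n|^{q/2}\lesssim M_n$. Lemma 2(b) and Markov's inequality give
$$
\mathbb P\big(G_n\cap\{\mathcal W_n\cap\mathcal D_n\ne\varnothing\}\big)\le e^{-\varepsilon n}+\mathbb P\big(|\mathcal D_n|>e^{(h-2\varepsilon)n}\big)\lesssim e^{-\varepsilon n/2}.
$$
So there is almost surely an integer $n_0$ such that $\mathcal W_n\cap\mathcal D_n=\varnothing$ and $M_n\ge n+1$ for all $n\ge n_0$.

Let $\delta\in I$, $n\ge n_0$ and $t=\delta R_n^\delta$. Suppose that $n_0\le t\le M_n$, and put $n'=\min(n,\lfloor t\rfloor)$. Then $n'\ge n_0$ and $t\in[n',M_{n'}]$, so $w_{n'}^\delta(0)\in\mathcal D_{n'}$, a contradiction.

If $\delta R_n^\delta<n_0$ for infinitely many $n$, then $(X_{i\delta})_{i\ge0}$ is periodic. This forces $w_n^\delta(0)\in\mathcal D_n$ for large $n$, again a contradiction. Hence $\delta R_n^\delta>M_n$ eventually.

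For $W_n^\delta(X|X')$, form $\mathcal D_n$ from $X'$ with $t\in[0,M_n]$. The same probability estimate holds by independence and gives the bound directly. ∎

### 3.4 Late returns

A late return means that the sampling grid avoids many later occurrences of the word. If few grids avoid these occurrences, few starting times can be affected. If many do, the word is confined to a sparse set of times that can be recognized from the future, and Lemma 2(b) makes this unlikely. The next lemma provides the sparseness.

Let $1/\alpha\ge4$ and $M\ge1$ be integers. A *grid* is a pair
$$
(\xi,\varphi),\qquad\xi\in(\alpha/M)\mathbb Z\cap[\tfrac13,3],\quad\varphi\in\alpha\mathbb Z\cap[0,1).
$$
A time $u$ *meets* this grid if $\|\xi u-\varphi\|\le3\alpha$, where $\|\cdot\|$ is the distance to $\mathbb Z$.

**Lemma 3.** *Let $\mathcal K$ be a nonempty set of grids. The set of $t\in[0,M]$ such that some $u\in[t-1,t+1]$ meets at most $\alpha|\mathcal K|$ grids of $\mathcal K$ has measure at most $CM\alpha^{-5}/|\mathcal K|$, with $C$ absolute.*

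*Proof.* The function $\psi(x)=(1-\|x\|/(2\alpha))_+$ has mean $2\alpha$ and nonnegative Fourier coefficients with sum $1$. Put
$$
\Psi(u)=\frac1{|\mathcal K|}\sum_{(\xi,\varphi)\in\mathcal K}\psi(\xi u-\varphi),
$$
which has period $M/\alpha$. Each $\xi$ occurs in at most $1/\alpha$ grids. By orthogonality, for each $k\ne0$ the function $|\mathcal K|^{-1}\sum e^{2\pi ik(\xi u-\varphi)}$ has mean square at most $1/(\alpha|\mathcal K|)$ over a period. By Minkowski's inequality the same bound holds for $\Psi-2\alpha$. Thus $\{\Psi\le\alpha\}$ has measure at most $M\alpha^{-4}/|\mathcal K|$ per period.

If $u$ meets at most $\alpha|\mathcal K|$ grids, then $\Psi\le\alpha$ on $[u-\alpha/3,u+\alpha/3]$. So only $O(M\alpha^{-5}/|\mathcal K|)$ of the intervals $[j,j+1]\subset[-1,M+1]$, $j\in\mathbb Z$, contain such a $u$. ∎

*Proof of the upper bound in (3.3).* Take
$$
\alpha=1/\lceil e^{\varepsilon n}\rceil,\qquad M=\lceil e^{hn}\alpha^{-37}\rceil .
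$$
Call $(t,\delta)$ a *bad pair* if $\delta\in I$, $\theta_tX\in E_n\cap G_n$, and
$$
w_n^\delta(t+k\delta)\ne w_n^\delta(t)\qquad\text{for }1\le k\le3M.
$$
Call $t$ bad if it belongs to a bad pair. We will prove
$$
\mathbb E\,\mathrm{Leb}\{t\in[0,M-1]:t\text{ is bad}\}\lesssim\alpha M. \tag{3.4}
$$
By stationarity, (3.4) gives $\mathbb P(0\text{ is bad})\lesssim\alpha$. The Borel–Cantelli lemma then gives $\sup_{\delta\in I}R_n^\delta\le3M$ eventually, as required. From now on, bad pairs have $t\in[0,M-1]$.

*Step 1: stable occurrences.* Partition $I$ into at most $2/\alpha$ intervals of length at most $\alpha$. A *type* is a pair $a=(w,I')$, where $w\in\mathcal T_n$ and $I'$ is one of these intervals. There are $\lesssim e^{hn}\alpha^{-2}$ types. A bad pair has the type given by $w=w_n^\delta(t)$ and $\delta\in I'$. Call $u$ an *$a$-time* if
$$
w_n^{\delta'}(u')=w\qquad\text{whenever }\delta'\in I'\text{ and }|u'-u|\le10\alpha .
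$$

A bad pair $(t,\delta)$ of type $a$ has an $a$-time in $[t-1,t+1]$. Indeed, by $E_n$, at most one pair formed by a sample time and a jump is at distance at most $\beta$. Shift all sample times by $\beta/2$ away from that jump, and to the right if the two coincide. The word is unchanged, and all sample times are now at least $\beta/2>(n+10)\alpha$ from every jump.

*Step 2: avoided grids.* For $t\in\mathbb R$, let $\mathcal H_a(t)$ be the set of grids met by no $a$-time in $[t+n+1,M]$. These sets increase with $t$, and $\mathcal H_a(t)$ is $\mathcal F_{[t+n,\infty)}$-measurable.

Given a bad pair $(t,\delta)$ of type $a$, choose a grid with
$$
|\xi-1/\delta|\le\alpha/M,\qquad\|\varphi-t/\delta\|\le\alpha .
$$
This grid belongs to $\mathcal H_a(t)$. Otherwise some $a$-time $u\in[t+n+1,M]$ would satisfy $\|(u-t)/\delta\|\le5\alpha$. Then $|u-t-k\delta|\le10\alpha$ for some $1\le k\le3M$, and the word would return. Note also that $|\delta-1/\xi|\le1/M$ for large $n$.

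*Step 3: few avoided grids.* Consider the bad pairs with $|\mathcal H_a(t)|\le\alpha^{-10}$, where $a$ is the type of the pair. Since the sets $\mathcal H_a(t)$ are nested, all such pairs of type $a$ have their frequency $\xi$ in one set $\Xi_a$ of size at most $\alpha^{-10}$. Put $\zeta=\alpha^{12}$.

Suppose first that some sample time $t+i\delta$, $i<n$, is within $\zeta$ of a jump $\tau$. Then
$$
|t+i/\xi-\tau|\le2\zeta\qquad\text{for some }\xi\in\Xi_a .
$$
If $[j,j+1]$ contains a bad time, there are at most $n^2$ jumps in $[j-1,j+2n]$. By (2.1), only $\lesssim\alpha^{-1}$ types occur for $t\in[j,j+1]$. The times under consideration therefore have measure $\lesssim\alpha^{-1}\alpha^{-10}\zeta=\alpha$ in each unit interval, and $\lesssim\alpha M$ in total.

Sort the remaining pairs of this step by three data:

- the type $a$;
- the number $\delta^*$ obtained by rounding $\delta$ down to a multiple of $\zeta/(8M)$;
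- the residue of $t$ modulo $\delta^*$, rounded down to a multiple of $\zeta/4$.

Since $|\delta-1/\xi|\le1/M$ for some $\xi\in\Xi_a$, the number of classes is
$$
\lesssim e^{hn}\alpha^{-2}\alpha^{-10}\zeta^{-2}\le\alpha M .
$$
Suppose that one class contains $(t,\delta)$ and $(t',\delta')$ with $t'\ge t+1$. Then $|t'-t-k\delta^*|\le\zeta/4$ for some $k$ with $1\le k\le3M-n$. For every $i<n$,
$$
|t+(k+i)\delta-(t'+i\delta')|\le\frac\zeta4+\frac{(k+i)\zeta}{8M}<\zeta .
$$
No time $t'+i\delta'$ is within $\zeta$ of a jump, so
$$
w_n^\delta(t+k\delta)=w_n^{\delta'}(t')=w_n^\delta(t).
$$
This contradicts badness. Each class thus contributes measure at most $1$, and the total is $\lesssim\alpha M$.

*Step 4: many avoided grids.* Call an *epoch* of $a$ a level set of the monotone function
$$
t\mapsto\lfloor\alpha^{-1}\log|\mathcal H_a(t)|\rfloor,
$$
with $\log0=-\infty$. There are $e^{O(n)}$ grids, so each type has $\lesssim\alpha^{-1}$ epochs. The times $t$ such that $t$ and $t-n-2$ lie in different epochs of some type have measure $\lesssim e^{hn}\alpha^{-3}\le\alpha M$. We discard them.

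Let $\mathcal K_a(t)$ be the largest set $\mathcal H_a(t')$ with $t'$ in the epoch of $t$. Only times $t'\ge t$ are needed to determine it, so it is $\mathcal F_{[t+n,\infty)}$-measurable. The same is true of the list $\mathcal L(t)$ of types $a$ such that:

- $|\mathcal K_a(t)|>\alpha^{-10}$;
- some $u\in[t-1,t+1]$ meets at most $\alpha|\mathcal K_a(t)|$ grids of $\mathcal K_a(t)$.

Consider a bad pair of type $a$ that has not yet been counted. The $a$-time from Step 1 meets no grid of $\mathcal H_a(t-n-2)$, and this set contains a fraction at least $e^{-\alpha}\ge1-\alpha$ of $\mathcal K_a(t)$. Hence $a\in\mathcal L(t)$. By Lemma 2(b), shifted by $t$, the probability that a given $t$ belongs to such a pair is at most
$$
e^{-hn}\alpha^{-1}\,\mathbb E|\mathcal L(t)|.
$$
On the other hand, Lemma 3 applied to every epoch of every type gives, for every path,
$$
\int_0^M|\mathcal L(t)|\,dt\lesssim e^{hn}\alpha^{-2}\cdot\alpha^{-1}\cdot M\alpha^{-5}\alpha^{10}=e^{hn}\alpha^2M .
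$$
The expected measure of the remaining bad times is therefore $\lesssim\alpha M$. This proves (3.4) and completes the proof of Theorem 1. ∎

### 3.5 Law of large numbers for relative entropy

**Theorem 2.** *Almost surely, for all $\delta\in\Delta$,*
$$
\lim_{n\to\infty}\frac1n\log W_n^\delta(X|Y)=c(\delta). \tag{3.5}
$$
*If $\mathbb EN_1^2<\infty$, then outside a single null set the inner limit below exists for every $\delta\in\Delta$, and*
$$
\lim_{\delta\to0,\ \delta\in\Delta}\ \lim_{n\to\infty}\frac1{n\delta}\log\frac{W_n^\delta(X|Y)}{R_n^\delta}=s(\mathbb P|\tilde{\mathbb P}). \tag{3.6}
$$
*If $X$ is an irreducible Markov chain, then $R_n^\delta$ may be replaced by $W_n^\delta(X|X')$.*

*Proof.* As before, we work near the step $1\in\Delta$. Put $c=c(1)$ and
$$
Q(w)=\prod_{i<n-1}\tilde p_1(w_i,w_{i+1}).
$$
By Lemma 2(a), for a small enough interval $I$, almost surely for large $n$ all $w\in\mathcal W_n$ satisfy
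$$
e^{-(c+\varepsilon)n}\le Q(w)\le e^{-(c-\varepsilon)n}. \tag{3.7}
$$
Choose $\eta<1/10$ so small that $|\log(\tilde p_t/\tilde p_1)|\le\varepsilon$ entrywise for $|t-1|\le3\eta$, and that $Y$ stays in any state for a time $2\eta$ with probability at least $e^{-\varepsilon}$. Shrink $I$ so that $I\subset[1-\eta,1+\eta]$.

For the lower bound we may assume $c>4\varepsilon$. Suppose that $(Y_{t+i\delta})_{i<n}=w$ for some $\delta\in I$ and $0\le t\le e^{(c-4\varepsilon)n}$. Round $t$ and $\delta$ down to multiples $t^*$ of $\eta$ and $\delta^*$ of $\eta/n$. Then, for each $i$, the chain visits $w_i$ during
$$
[t^*+i\delta^*,\ t^*+i\delta^*+2\eta].
$$
The probability of such a visit is at most $e^\varepsilon$ times that of being in the state $w_i$ at the right endpoint. By the strong Markov property at the successive visits, all of them occur with probability at most $e^{2\varepsilon n}Q(w)$. For a word satisfying (3.7), the sum over $(t^*,\delta^*)$ is $\lesssim e^{-\varepsilon n}$. Since $|\mathcal W_n|\lesssim1$ on $E_n$ by (2.1), independence and the Borel–Cantelli lemma give a lower limit of at least $c-4\varepsilon$ throughout $I$.

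For the upper bound, put $M=\lceil e^{(c+4\varepsilon)n}\rceil$ and take a net in $I$ of mesh $\eta/((M+1)n)$. Fix a point $\delta^*$ of the net and a word $w$ satisfying (3.7). For $1\le j\le M$, call trial $j$ a success if, for every $i<n$, the chain equals $w_i$ throughout the interval of radius $\eta$ around $(jn+i)\delta^*$.

Given the earlier trials, each succeeds with probability at least $C^{-1}e^{-2\varepsilon n}Q(w)$. All of them fail with probability at most $\exp(-e^{\varepsilon n}/C)$. This remains summable after a union bound over $w$ and $\delta^*$. Hence eventually $W_n^\delta(X|Y)\le Mn$ throughout $I$. Continuity of $c$ and a countable covering of $\Delta$ prove (3.5).

By Theorem 1 with $q=2$, the inner limit in (3.6) is $(c(\delta)-h(\delta))/\delta$. Its convergence to $s$ is standard, and we recall the argument. Let $e_k$ be the relative entropy of $(X_0,\dots,X_{k\delta})$ with respect to $(Y_0,\dots,Y_{k\delta})$. The increments of $e_k$ increase to $c(\delta)-h(\delta)$, and $e_k\le s_{k\delta}$. Therefore
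$$
\frac{e_k-s_0}{k\delta}\le\frac{c(\delta)-h(\delta)}\delta\le s .
$$
Take $k=\lfloor t/\delta\rfloor$. As $\delta\to0$, the step interpolations of the samples converge to the paths in the Skorokhod topology on $[0,t]$. Lower semicontinuity gives $\liminf e_k\ge s_t$, and letting $t\to\infty$ proves (3.6).

If $X$ is an irreducible Markov chain, apply (3.5) also with $X'$ as the reference chain. The cross entropy is then $h(\delta)$. ∎

## 4. Constructing exceptional steps

In this section $A=\{0,1\}$, and $Y$ is the chain that flips at rate $1$. A set is residual if it contains a dense $G_\delta$. The first theorem shows that the constant $q/2$ is optimal.

**Theorem 3.** *For every $q\in[1,2)$ there is a stationary mixing process $X$, with $s(\mathbb P|\tilde{\mathbb P})<\infty$ and $\mathbb EN_1^q<\infty$, such that:*

*(i) for every $\delta\ge1$, the variables $X_{i\delta}$ are independent fair bits;*

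*(ii) almost surely, for a residual set of $\delta\in(1,\infty)$,*
$$
\liminf_{n\to\infty}\frac1n\log R_n^\delta=\liminf_{n\to\infty}\frac1n\log W_n^\delta(X|X')=\frac q2\log2 .
$$

The second shows that the defect survives the limit $\delta\to0$, even for processes arbitrarily close to $Y$ in relative entropy.

**Theorem 4.** *For every $q\in[1,2)$ and $\varepsilon>0$ there is a stationary mixing process $X$, with $s(\mathbb P|\tilde{\mathbb P})\le\varepsilon$ and $\mathbb EN_1^q<\infty$, such that almost surely, for a residual set of $\delta\in(0,\frac15)$,*
$$
\limsup_{n\to\infty}\frac1{n\delta}\log\frac{W_n^\delta(X|Y)}{R_n^\delta}\ge\Big(1-\frac q2\Big)(1-5\delta)\log2 .
$$
*The same holds with $W_n^\delta(X|X')$ in place of $R_n^\delta$.*

Taking $\varepsilon<(1-q/2)\log2$ shows that the second moment in (3.6) cannot be replaced by any moment of lower order.

### 4.1 Bursts

Both processes are built from *ticks*, which are points of the line with marks in $\{0,1\}$. We let $X_t$ be the mark of the last tick at or before $t$. The *background* ticks form a Poisson process of rate $2$ with independent fair marks. By themselves they generate a copy of $Y$. Every other tick is placed uniformly and independently in an interval called its *cell*.

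Let $S=(1,\infty)$ for Theorem 3 and $S=(0,\frac15)$ for Theorem 4. Choose rationals $d_n\in S\cap[1/n,n]$, $n\ge6$, so that every rational in $S$ occurs infinitely often.

For each $n$ we specify below an integer $m\le n$ and a random *template* in $\{0,1,*\}^n$ with at most $m$ stars. Omitting the index $n$, put
$$
d=d_n,\qquad K=\lceil2^{m/2}\rceil,\qquad\eta=\frac1{n^4K},\qquad\rho=\frac1{n^8K^q}.
$$

A *burst* of level $n$ starting at $u$ has $n$ disjoint *columns*
$$
[u+id,\ u+id+n^{-3}),\qquad0\le i<n .
$$
Column $i$ is divided into $nK$ *slots* $(i,j)$, $0\le j<nK$, of length $\eta$. The first quarter of each slot is a cell. The burst draws its own template. If the $i$th symbol is $0$ or $1$, all ticks in column $i$ carry that mark. If it is a star, they carry independent fair marks. Thus a burst has $n^2K$ ticks and lies in $[u,u+n^2]$.

Fix $n_0\ge6$. For each $n\ge n_0$, bursts of level $n$ start at the points of a Poisson process of rate $\rho$. All these choices are independent, and all ticks are superposed. The two examples are completed as follows.

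**For Theorem 3**, take $m=n$ and the template consisting only of stars. Also add a cell $[z,z+\frac14)$, with an independent fair mark, at each point $z$ of an independent stationary renewal process whose gaps are uniform on $[\frac14,\frac12]$.

**For Theorem 4**, take $m=\lfloor nd(1-5d)\rfloor$. Call an odd index $i<n-1$ *free* in a word $v$ if $v_{i-1}\ne v_{i+1}$. To form the template, draw $v$ with the law of $(Y_{id})_{i<n}$. Put stars at its first $m$ free indices, or at all of them if there are fewer.

**Lemma 4.** *Both processes are stationary and mixing, and satisfy $\mathbb EN_1^q<\infty$ and $s<\infty$. For the second process, $s\to0$ as $n_0\to\infty$.*

*Proof.* The burst ticks have intensity $\sum\rho n^2K\le\sum n^{-6}\le1$, and all ticks together have intensity at most $6$. So $X$ is well defined. It is a factor of a product of mixing flows, namely marked Poisson processes and, in the first case, a marked renewal process with absolutely continuous gaps. Hence it is mixing.

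Let $Z$ be the number of burst ticks in $(0,1]$. Use the Mecke formula [LP, Chapter 4], the inequality $(x+y)^{q-1}\le x^{q-1}+y^{q-1}$, and Jensen's inequality. They give
$$
\mathbb EZ^q\le(\mathbb EZ)^q+\sum_n\rho\,(n^2+1)(n^2K)^q<\infty .
$$
The number of other ticks has all moments, so $\mathbb EN_1^q<\infty$.

For the entropy, condition on the cells and their marks. Let $\omega$ consist of the background on $[-1,t+1]$ and the ticks of the cells $C$ that meet $(0,t]$. The background has intensity $1$ for each mark. By the multivariate Mecke formula, the density of $\omega$ with respect to the background law is at most
$$
\prod_C\frac{\omega(C)}{|C|},
$$
where $\omega(C)$ counts the ticks in $C$. The path on $[0,t]$ is a function of $X_0$ and the ticks in $(0,t]$. Convexity and data processing therefore give
$$
s_t\le\log2+\mathbb E\sum_C\log\frac{\omega(C)}{|C|}.
$$

The cells of one burst are disjoint, and so are the renewal cells. Seen from a given burst, or from the renewal process, the other ticks form an independent stationary process of intensity at most $6$. The Palm mean of $\omega(C)$ is thus at most $1+6|C|\le3$. By Jensen's inequality, the renewal cells contribute at most $3\log12$ to $s$, and the bursts contribute at most
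$$
\sum_{n\ge n_0}\rho n^2K\log(12/\eta)\le C\sum_{n\ge n_0}n^{-5}. \qquad∎
$$

### 4.2 Reading a given word in a burst

Let $\pi_n(w)$ be the probability that the level-$n$ template agrees with $w$ outside its stars. It is positive for every $w$ in both examples.

**Lemma 5.** *Almost surely, for all large $n$, there is a nonempty open interval of steps $\delta\in(d_n,d_n+n^{-4})$ on which*
$$
R_n^\delta\le\frac{n^{11}K^q}{\pi_n(w)},\qquad\text{where }w=w_n^{d_n}(0).
$$
*The same holds for $W_n^\delta(X|X')$, possibly on another interval.*

*Proof.* Say that a burst *spells* $w$ if there are $a,b\in\{0,\dots,K-1\}$ such that slot $(i,a+ib)$ has mark $w_i$ for every $i<n$.

Fix a template that agrees with $w$ and has $m'\le m$ stars. Let $Z$ count the successful pairs $(a,b)$. Then $\mathbb EZ=K^22^{-m'}\ge1$. Two distinct pairs share at most one slot, so
$$
\mathbb EZ^2\le\mathbb EZ+2(\mathbb EZ)^2.
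$$
Thus $Z>0$ with probability at least $1/3$, and a burst spells $w$ with probability between $\pi_n(w)/3$ and $\pi_n(w)$.

*Finding a burst.* Put $M=n/(\rho\pi_n(w))$, so that $M\ge n^9K$. Condition on everything except the level-$n$ bursts that start after time $n^2$. This determines $w$ and $M$. Call $u\in[M,2M]$ *clean* if the columns of a level-$n$ burst at $u$ would contain none of the ticks on which we have conditioned.

Each tick excludes a set of $u$ of measure at most $n^{-2}$. By the ergodic theorem there are almost surely $O(M)$ ticks in $[0,3M]$. So the clean set has measure at least $M/2$ for all large $n$. We now have three summable estimates.

- When the clean set has measure at least $M/2$, the conditional probability that no burst spelling $w$ starts in it is at most $e^{-n/6}$.
- The conditional probability that some burst spelling $w$ starts in $[M,2M]$, within $n^2$ of the start of another level-$n$ burst, is at most $n\cdot2n^2\rho\le2n^{-5}$.
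- The probability of a tick in $\bigcup_{i<n}[id,id+n^{-3}]$ is at most $6n^{-2}$.

Hence, almost surely for large $n$, a burst starting at some $u\in[M,2M]$ spells $w$ and has no foreign ticks in its columns. Moreover, $w_n^\delta(0)=w$ for all $\delta\in[d,d+n^{-4}]$.

*Choosing the step.* Let $(a,b)$ be a successful pair for this burst. Put
$$
x=u+(a+\tfrac12)\eta,\qquad d'=d+b\eta,\qquad k=\lfloor x/d'\rfloor,\qquad\delta=x/k .
$$
Since $d'\le2n$ and $k\ge M/(2d')$,
$$
0\le n(\delta-d')\le\frac{nd'}k\le\frac{8n^3}M<\frac\eta2 .
$$
It follows that $d\le\delta<d+n^{-4}$, and that
$$
(k+i)\delta=u+id+(a+ib+\tfrac12)\eta+i(\delta-d')
$$
lies in the second half of slot $(i,a+ib)$. There the path equals $w_i$. Both facts remain true if $\delta$ is increased slightly. On the resulting open interval,
$$
R_n^\delta\le k\le3nM\le n^{11}K^q/\pi_n(w).
$$

For the waiting time, use the bursts of $X'$ and condition also on $X$. ∎

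*Proof of Theorems 3 and 4.* Suppose that $r$ is a continuous function on $S$ such that almost surely, for every rational $d\in S$,
$$
\frac1n\log\frac{K^q}{\pi_n(w_n^d(0))}\longrightarrow r(d)\qquad\text{along }\{n:d_n=d\}. \tag{4.1}
$$
By Lemma 5, for each $j$ the interior of
$$
\Big\{\delta\in S:\ \tfrac1n\log R_n^\delta<r(\delta)+\tfrac1j\ \text{ for some }n\ge j\Big\}
$$
accumulates at every rational of $S$, and is therefore dense. The same is true for $W_n^\delta(X|X')$. By Baire's theorem, almost surely on a residual set of steps,
$$
\liminf_n\tfrac1n\log R_n^\delta\le r(\delta),\qquad\liminf_n\tfrac1n\log W_n^\delta(X|X')\le r(\delta). \tag{4.2}
$$

In the first example, every interval $(t,t+1]$ contains a tick. Given the positions of the ticks, all marks are independent and fair. This proves (i) and gives $h(\delta)=\log2$ for $\delta\ge1$. Since $\pi_n=1$, (4.1) holds with $r=\frac q2\log2$. Now (4.2), together with the lower bound of Theorem 1, proves (ii).

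In the second example, choose $n_0$ so that $s\le\varepsilon$. The free indices of a word depend only on its even letters. Changing the letter at a free index does not change the probability of the word under the sampled chain $Y$, since either letter gives one flip and one stay. Thus, if $w$ has at least $m$ free indices,
$$
\pi_n(w)=2^m\cdot\frac12\prod_{i<n-1}\tilde p_d(w_i,w_{i+1}). \tag{4.3}
$$

By the ergodic theorem, the proportion of free indices in $w_n^d(0)$ tends to $\frac12\mathbb P(X_0\ne X_{2d})$. Restricting to the event that $(0,2d]$ contains a background tick and no burst tick, we obtain
$$
\tfrac12\mathbb P(X_0\ne X_{2d})\ge\tfrac14(1-2d)(1-e^{-4d})\ge d(1-2d)^2>d(1-5d).
$$
So (4.3) applies eventually, and (4.1) holds with
$$
r(d)=c(d)-\Big(1-\frac q2\Big)d(1-5d)\log2 .
$$
Subtracting (4.2) from (3.5) and dividing by $\delta$ proves Theorem 4. ∎

**Remark.** In Theorem 4, each fixed step almost surely gives the limit $(c(\delta)-h(\delta))/\delta\le\varepsilon$ for the return-time estimator, by the Ornstein–Weiss theorem and (3.5). The failure is therefore invisible along every deterministic sequence of steps. Theorem 3 shows that $q/2$ is the best constant in Theorem 1, using steps larger than one. For small steps, Theorem 4 gives a lower bound on the worst possible error, and we have not determined its exact value.
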